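\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{com}{Comment}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\BB{{\mathbb B_K}}
\def\VV{{\mathcal V}}
\def\WW{{\mathcal W}}
\def\DD{{\mathcal D}}
\def\EE{{\mathcal E}}
\def\eps{\varepsilon}
\def\kk{{\mathsf k}}
\def\XX{{\mathsf X}}
\def\UU{{\mathsf V}}
\def\fo{{\mathring f}}
\def\js{\langle s\rangle}
\def\dd{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Div}{div}

\begin{document}

\begin{center}
{\LARGE Optimal control of a dispersing Vlasov-Poisson plasma over long times\\[2mm]
The cost of a magnetic echo}
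\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the tracking problem for the three dimensional repulsive Vlasov-Poisson system in which an external magnetic field $B$ is penalized by $\frac\lambda2\|D_xB\|_{L^2}^2$, and we ask what happens when the final time $T$ tends to infinity. We assume that the initial datum is $C^2$ with compact support and that the density of the uncontrolled plasma decays like $t^{-3}$. This decay is known for small data and for all spherically symmetric data. Keeping the plasma in a fixed ball requires $\|D_xB\|_{L^2}^2\ge cT$. Nevertheless, we construct a smooth divergence free field with $\|D_xB\|_{L^2}^2\le C/\log T$ that returns the plasma at time $T$ to its initial state with reversed velocities, up to an $L^2$-error $T^{-\alpha}$. The rate is sharp: if $\|D_xB\|_{L^2}^2\le c/\log T$, most of the charge escapes. Hence, for this target, for fixed $\lambda>0$ and for a ball of admissible fields of radius at least $T$, the optimal value is comparable to $\lambda/\log T$.

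\medskip
\noindent\textit{Keywords}: Vlasov-Poisson equation, optimal control, long time behavior, cost of control, time reversal.
\end{abstract}

\section{Introduction}

A collisionless cloud of equally charged particles in an external magnetic field $B=B(t,x)$ is described by the Vlasov-Poisson system
\begin{equation}\label{VP}
\begin{cases}
\partial_tf+v\cdot\partial_xf+(E+v\times B)\cdot\partial_vf=0,\qquad f|_{t=0}=\fo,\\[1mm]
E=\dfrac{x}{|x|^3}*\rho,\qquad \rho(t,x)=\int f(t,x,v)\dd v,
\end{cases}
\end{equation}
where $x,v\in\RR^3$. We fix a nonnegative initial datum $\fo\in C^2_c(\RR^6)$, $\fo\ne0$. For $B=0$, global classical solutions were obtained by K.~Pfaffelmoser \cite{pf} and by P.-L.~Lions and B.~Perthame \cite{lp}. P.~Knopf \cite{k1} proved that every field in
\[
\VV:=\WW\cap L^2(0,T;H^1(\RR^3;\RR^3)),\qquad \WW:=L^2(0,T;W^{2,\beta}(\RR^3;\RR^3)),
\]
with $3<\beta<\infty$ induces a unique strong solution $f_B$. He also showed that for a target $f_d\in C_c^2(\RR^6)$ and $\lambda\ge0$ the problem
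\begin{equation}\label{OP}
\text{Minimize}\quad J(B)=\frac12\|f_B(T)-f_d\|_{L^2}^2+\frac\lambda2\,\DD(B)\quad\text{s.t.}\quad B\in\BB
\end{equation}
has a solution. Here $\BB$ is the closed ball of radius $K$ in $\VV$ and
\[
\DD(B):=\iint|D_xB|^2\dd x\dd t .
\]

Optimality conditions for \eqref{OP} were derived in \cite{k2}, fields generated by fixed coils were treated by P.~Knopf and J.~Weber \cite{kw}, and numerical methods for related problems can be found in \cite{bksw,adfp}. In these works the final time is fixed. The controllability theorems of O.~Glass \cite{gl} and of O.~Glass and D.~Han-Kwan \cite{gh} use a source of particles as control, and those of B.~Kazandjian, E.~Pozzoli and M.~Sigalotti \cite{kps} concern linear Liouville equations controlled by potentials. Control costs for a reduced Vlasov-Maxwell system are studied in \cite{vm}. To our knowledge, the dependence of \eqref{OP} on $T$ has not been investigated.

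We ask whether the target can still be tracked when $T$ is large. A negative answer seems likely. The uncontrolled plasma flies apart, and holding it in a fixed ball costs $\DD(B)\ge cT$ (see the comment after Theorem \ref{ESC}). It turns out, however, that the optimal value can tend to zero. Throughout the paper we assume that the density $\rho_0$ of the \emph{uncontrolled} solution satisfies
\begin{equation}\label{D}
\|\rho_0(t)\|_\infty\le C(1+t)^{-3},\qquad t\ge0. \tag{D}
\end{equation}
This holds for small data by C.~Bardos and P.~Degond \cite{bd}, and for spherically symmetric data of any size by E.~Horst \cite{ho} and S.~Pankavich \cite[Thm.\,1.1]{pa}. For perturbations of the latter see L.~Bigorgne \cite{bi}. As far as we know, \eqref{D} is open for general data. Let $\fo^-(x,v):=\fo(x,-v)$. Under assumption \eqref{D} we prove the following for large $T$.
\begin{itemize}
\item If $\DD(B)\le c/\log T$, then at time $T$ most of the charge is at a distance of at least $cT$ from the origin (Theorem \ref{ESC}).
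\item There is a smooth, compactly supported, divergence free field with $\DD(B)\le C/\log T$ and $\|f_B(T)-\fo^-\|_{L^2}\le T^{-\alpha}$ (Theorem \ref{ECHO}). If $\fo$ is even in $v$, the plasma thus returns to its initial state up to this error.
\item If $f_d=\fo^-$, $\lambda>0$ is fixed and $K\ge T$, then (Theorem \ref{VAL})
\[
\frac{c\,\lambda}{\log T}\;\le\;\min_{B\in\BB}J(B)\;\le\;\frac{C\,\lambda}{\log T}.
\]
\end{itemize}

The reason is that the penalty in \eqref{OP} is critical in two ways. First, it is invariant under the scaling $(t,x)\mapsto(\ell t,\ell x)$ of free motion. A deflection by an angle of order one can be spread over $\log T$ dyadic scales, and then costs $1/\log T$. We use this to collect the expanding plasma into a needle of aperture $\theta$, a small negative power of $T$. Second, the $\theta$-neighborhood of a segment in $\RR^3$ has capacity of order $1/|\log\theta|$. So the needle can be turned around at the cost $1/\log T$, too. The main difficulty is precision. After a flight of length $T$ the particles must arrive with an error $o(1)$, whereas their own electric field displaces them by at least order $\log T$, and a small fraction of them is not under control at all.

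Several ingredients are borrowed. The collecting field is a slowly acting version of S.~van der Meer's magnetic horn \cite{vdm}. Refocusing by rotations of mean zero is the principle of spin echoes and dynamical decoupling \cite{ha,vkl}. The lower bound uses maximal functions along trajectories in the manner of G.~Crippa and C.~De~Lellis \cite{cdl}, and Lemma \ref{STAB} is a weighted variant of the stability estimates of R.~Dobrushin \cite{do} and G.~Loeper \cite{lo}.

\section{Notation and preliminaries}

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\fo$ and $\beta$, but never on $T$ or $K$. We write $\|\cdot\|_p$ for $L^p$-norms and $\kk(x):=x/|x|^3$. The density and the electric field of $f_B$ are $\rho_B$ and $E_B$. In particular, $f_0$ is the uncontrolled solution. Particles are labeled by their initial state $z\in\supp\fo$ and weighted by the measure $\mu:=\fo\dd z$.

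\begin{lem}\label{KN}
Let $T>0$ and $B\in\VV$.
\begin{itemize}
\item[\textnormal{(a)}] Problem \eqref{VP} has a unique strong solution $f_B\in C([0,T];C^1_b)$. For fixed $T$ and $K$, the solutions with $B\in\BB$ are supported in a common compact set, the map $B\mapsto f_B\in C([0,T];C_b)$ is Lipschitz continuous on $\BB$, and \eqref{OP} has a minimizer.
\item[\textnormal{(b)}] The characteristic flow $Z_B=(X_B,V_B)(t,z)$ preserves Lebesgue measure and maps $\mu$ to $f_B(t)$. Moreover, $\|E_B(t)\|_2+\|\rho_B(t)\|_{5/3}\le C$ with $C$ independent of $B$.
\item[\textnormal{(c)}] There is $P\ge1$ such that $|v|\le P$ and $|x-tv|\le C\log(2+t)$ on $\supp f_0(t)$ for all $t\ge0$.
\end{itemize}
\end{lem}

\begin{proof}
Item (a) is \cite[Thm.\,12, Cor.\,14, Thm.\,16]{k1}. The characteristic system is divergence free and locally Lipschitz with a constant that is integrable in time. This gives the first part of (b). The second part follows from conservation of the energy $\frac12\iint|v|^2f_B+\frac1{8\pi}\|E_B\|_2^2$ as in the proof of \cite[Thm.\,7]{k1}. By \eqref{D},
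\begin{equation}\label{E0}
\|E_0(t)\|_\infty\le\big\||x|^{-2}*\rho_0(t)\big\|_\infty\le C\|\rho_0(t)\|_1^{1/3}\|\rho_0(t)\|_\infty^{2/3}\le C(1+t)^{-2}.
\end{equation}
Since $\dot V_0=E_0$ and $\frac{\mathrm d}{\mathrm dt}(X_0-tV_0)=-tE_0$, we obtain (c).
\end{proof}

We will twice discard particles once they have felt too much force. Let $\Gamma(s,z)\ge0$ be integrable in $s$ and let $G_t:=\{z\in G:\int_{t_0}^t\Gamma(s,z)\dd s\le\delta\}$. A particle that has left $G_t$ accumulated the amount $\delta$ before leaving. Therefore
\begin{equation}\label{STOP}
\delta\,\mu(G\setminus G_t)\le\int_{t_0}^t\int_{G_s}\Gamma(s,z)\dd\mu\dd s .
\end{equation}
Finally, the Hardy-Littlewood maximal operator $\mathcal M$ is bounded on $L^p$ for $p>1$, and every $F\in C^1(\RR^3)$ satisfies (cf.\ \cite{cdl})
\begin{equation}\label{MAX}
|F(x)-F(x')|\le C|x-x'|\big(\mathcal M|DF|(x)+\mathcal M|DF|(x')\big).
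\end{equation}

\section{Cheap fields let the plasma escape}

\begin{thm}\label{ESC}
Assume \eqref{D}. For every $\eps>0$ there exist $c,T_0>0$ such that for all $T\ge T_0$ and $B\in\VV$,
\[
\DD(B)\le\frac c{\log T}\quad\Longrightarrow\quad\int_{|x|\le cT}\rho_B(T,x)\dd x\le\eps .
\]
\end{thm}

\begin{proof}
Let $t_0\ge2$, to be chosen later, and let $Y:=C\log(2+t_0)\ge1$ be the bound from Lemma \ref{KN}\,(c). We omit the index $B$ on characteristics.

\textit{Step 1 - The interval $[0,t_0]$:} The difference $f_B-f_0$ is transported by $Z_B$ with the source $-(E_B-E_0+v\times B)\cdot\partial_vf_0$. On $[0,t_0]$ the function $\partial_vf_0$ is bounded and has bounded support. As $\kk$ is uniformly locally integrable and $\|B\|_6\le C\|D_xB\|_2$, the $L^1$-norm of the source is at most $C(t_0)(\|f_B-f_0\|_1+\|D_xB\|_2)$. Gronwall's lemma shows that the set
\[
G:=\{z:|V(t_0,z)|\le P,\ |X(t_0,z)-t_0V(t_0,z)|\le Y\}
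\]
satisfies
\begin{equation}\label{L1}
\mu(G^c)\le\|f_B(t_0)-f_0(t_0)\|_1\le C(t_0)\,\DD(B)^{1/2}.
\end{equation}

\textit{Step 2 - Dispersion of the remaining particles:} Let $\Gamma(s,z)$ be the value of
\[
|E_B|+|B|+s\,\mathcal M|D_xE_B|+s\,\mathcal M|D_xB|
\]
at $(s,X(s,z))$, and define $G_t$ as in \eqref{STOP} with a small $\delta\le1$. Particles in $G_t$ have speed at most $P+1$ on $[t_0,t]$. Suppose that $z,z'\in G_t$ have the same position at time $t$. Put
\[
\hat v(s):=V(s,z)-V(s,z'),\qquad \hat y(s):=X(s,z)-X(s,z')-s\hat v(s).
\]
By \eqref{MAX},
\[
|\partial_s\hat y|=s|\partial_s\hat v|\le k(s)\big(|\hat y|+s|\hat v|\big),\qquad k(s):=C\big(\Gamma(s,z)+\Gamma(s,z')\big).
\]
We fix $\delta$, depending only on $P$, such that $\int_{t_0}^tk\le\frac18$. Let $a:=t|\hat v(t)|=|\hat y(t)|$ and let $\Sigma$ be the maximum of $|\hat y|+s|\hat v|$ on $[t_0,t]$. Integrating backwards from $t$ gives $|\hat y(s)-\hat y(t)|\le\Sigma/8$ and $s|\hat v(s)|\le a+\Sigma/8$. Thus $\Sigma\le8a/3$ and $2Y\ge|\hat y(t_0)|\ge a/2$, that is, $|\hat v(t)|\le4Y/t$. Since $f_B\le\|\fo\|_\infty$, the spatial density $\varrho(t)$ of the particles in $G_t$ obeys
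\begin{equation}\label{DENS}
\|\varrho(t)\|_p\le C(Y/t)^{3-3/p},\qquad1\le p\le\infty .
\end{equation}

\textit{Step 3 - Few particles are discarded:} By Lemma \ref{KN}\,(b) and the Calder\'on-Zygmund inequality, $\|D_xE_B\|_{5/4}\le C$. Hence
\begin{align*}
\int_{G_t}\Gamma\dd\mu&\le C\|\varrho\|_2+Ct\|\varrho\|_5+C\big(\|\varrho\|_{6/5}+t\|\varrho\|_2\big)\|D_xB(t)\|_2\\
&\le CY^3\big(t^{-7/5}+t^{-1/2}\|D_xB(t)\|_2\big).
\end{align*}
Now \eqref{STOP}, \eqref{L1}, \eqref{DENS} and the Cauchy-Schwarz inequality in time yield
\[
\int_{|x|\le cT}\rho_B(T)\dd x\le C(t_0)\DD(B)^{1/2}+CY^3\Big(t_0^{-2/5}+\big(\DD(B)\log T\big)^{1/2}+c^3\Big).
\]
We first choose $t_0$ large and then $c$ small.
\end{proof}

\begin{com}
Confinement is far more expensive. Suppose that $\rho_B(t)$ is supported in $\{|x|\le R\}$ for all $t\le T$. The current $\int vf_B\dd v$ is bounded in $L^1\cap L^{5/4}$ in terms of $\fo$, so the virial identity gives
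\[
\frac{\mathrm d}{\mathrm dt}\iint x\cdot v\,f_B\ge\iint|v|^2f_B+\frac1{8\pi}\|E_B\|_2^2-CR\|B\|_6\ge c-CR\|D_xB\|_2 .
\]
As $|\iint x\cdot v\,f_B|\le CR$, it follows that $\DD(B)\ge cT/R^2$ for $T\ge CR$.
\end{com}

\section{Construction of the refocusing field}

In this section there is no electric field. An \emph{orbit} of a field $b$ is a solution of $\ddot\xi=\dot\xi\times b(t,\xi)$. The linearized equation along $\xi$ is
\begin{equation}\label{LIN}
\mathcal L\zeta:=\ddot\zeta-\dot\zeta\times b(t,\xi)-\dot\xi\times\big(D_xb(t,\xi)\zeta\big)=0 .
\end{equation}
Its propagator $L(t,s)$ acts on $(\zeta,\dot\zeta)$, and we write $L_{xx},L_{xv}$ for the two blocks that produce $\zeta$. While the field is switched off, an orbit has the form $y+tw$. We call it the \emph{line} $(y,w)$. The rescaled field
\[
b^{(\ell)}(t,x):=\ell^{-1}b(t/\ell,x/\ell)
\]
has the orbits $\ell\,\xi(t/\ell)$, and $\DD(b^{(\ell)})=\DD(b)$.

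Everything will depend on a small parameter $\theta>0$. We put
\[
N:=\log(1/\theta),\qquad g:=\theta^{1/8},\qquad\eta:=\theta^{n_1},\qquad\tau:=\theta^{n_2},
\]
where first $n_1$ and then $n_2$ will be fixed sufficiently large. All statements are meant for sufficiently small $\theta$, and constants do not depend on $\theta$.

\begin{defn}
A smooth function depending on $\theta$ is \textbf{tame} if for every $k$ its $C^k$-norm is at most $C_k\theta^{-C_k}$. A \textbf{tame field} is a tame $b\in C_c^\infty(\RR\times\RR^3;\RR^3)$ with $\Div_xb=0$ that vanishes for $|x|\ge C$.
\end{defn}

All cutoff functions below are chosen tame. Consider orbits of a tame field on a bounded time interval, with bounded speeds, and suppose that their propagators are bounded by $\theta^{-C}$. Then orbits and propagators are tame functions of time and of the initial data. Indeed, every higher derivative solves \eqref{LIN} with a source built from lower ones, so the claim follows by induction from Duhamel's formula.

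\subsection{Collecting the particles}

Let $\mathbf e(\vartheta,\varphi)$ be the unit vector with polar angle $\vartheta$, measured from $e_3$, and azimuth $\varphi$. On
\[
\Omega:=\{u:\theta/2<|u|<P+3,\ \vartheta(u)<\pi-\theta\}
\]
we define $h(s\,\mathbf e(\vartheta,\varphi)):=s\,\mathbf e(\theta\vartheta,\varphi)$. Both $h$ and $h^{-1}$ are tame, and $\det Dh=\theta\sin(\theta\vartheta)/\sin\vartheta\ge\theta^2$.

\begin{lem}\label{HORN}
There is a tame field $b_1$, supported in $\theta^4\le t\le3$, with $\DD(b_1)\le C/N$ and the following properties. For $u\in\Omega$ let $\xi_1(t,u)$ be the orbit that starts as the line $(0,u)$.
\begin{itemize}
\item[\textnormal{(a)}] For $t\ge3$ it is the line $(\bar y(h(u)),h(u))$, where $\bar y$ is tame on $h(\Omega)$ and $|\bar y|\le C$.
\item[\textnormal{(b)}] Its propagator is bounded by $\theta^{-C}$ on $[0,3]$, and $|(D_u\xi_1)^{-1}|\le\theta^{-C}/t$ for all $t>0$.
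\end{itemize}
\end{lem}

\begin{proof}
We prescribe the orbits and read off the field. A prime denotes the derivative with respect to $\sigma:=\log t$.

\textit{Step 1 - The rate of compression:} Let $\omega(\sigma):=\exp(-\dist(\sigma,[-2N,-N]))$. Let $\kappa(\sigma)$ decrease from $1$ to $\theta$ in such a way that $-\kappa'$ is a constant multiple of the convolution of $\omega\mathbf 1_{[-3N,0]}$ with a fixed mollifier supported in $[-1,1]$. Put $m:=|\kappa'|+|\kappa''|$ and $d:=1-\kappa+\theta\le1$. Each of the two truncated tails of $\omega$ has integral $\theta$. Hence
\[
m\le\frac{C\omega}N,\qquad\kappa\ge\frac cN\int_\sigma^\infty\omega,\qquad d\ge cH,\quad\text{where}\quad H(\sigma):=\frac1N\int_{-\infty}^\sigma\omega\le2 .
\]
Both integrals are at least $\omega(\sigma)$, and $\kappa+d\ge1$. Consequently
\begin{equation}\label{RATE}
m\le C\kappa d,\qquad\int m^2d^{-1/2}\dd\sigma\le\frac CN\int H'H^{-1/2}\dd\sigma\le\frac CN .
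\end{equation}

\textit{Step 2 - Orbits and field:} For $|a|\le4$ let $r(\sigma,a)$ solve
\[
r'+r=\sqrt{1-(r\kappa'a)^2},\qquad r=1\ \text{ for }\sigma\le-3N-1 .
\]
As $|\kappa'|\le C/N$, we have $\frac12\le r\le1$. The function $r$ is even in $a$. Its derivatives with respect to $a$ are bounded uniformly, because the linearized equation is damped at a rate of at least one. For $u=s\,\mathbf e(a,\varphi)\in\Omega$ we set
\begin{equation}\label{XI1}
\xi_1(t,u):=s\,t\,r(\sigma,a)\,\mathbf e(\kappa a,\varphi).
\end{equation}
Then $\dot\xi_1=s\,\mathbf e(\kappa a+\arcsin(r\kappa'a),\varphi)$. Hence
\[
\ddot\xi_1=\dot\xi_1\times(-t^{-1}\gamma\,e_\varphi),\qquad\gamma(\sigma,a):=\big(\kappa a+\arcsin(r\kappa'a)\big)',
\]
where $e_\varphi$ is the azimuthal unit vector. The function $\gamma$ is odd in $a$ and $|\partial_a\gamma|\le Cm$.

Let $\chi_1=1$ on $]-\infty,0]$ and $\chi_1=0$ on $[\frac14,\infty[$. Let $\chi_2=1$ on $[\theta/8,P+4]$, with support in $[\theta/16,P+5]$ and $|s\,\partial_s\chi_2(s)|\le C$. We define
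\[
b_1:=-\frac1t\,\chi_2\Big(\frac{|x|}t\Big)\,G(\sigma,\vartheta)\,e_\varphi,\qquad G(\sigma,\kappa a):=\gamma(\sigma,a)\,\chi_1\Big(\frac{a-\pi+\theta}d\Big).
\]
On the support of $G$ we have $\vartheta\le4\kappa$ and $\pi-\vartheta\ge3d/4$. Near $\vartheta=0$ the function $G$ is odd. So $b_1$ is smooth and tame. It is divergence free because it is azimuthal and axisymmetric, and the curves \eqref{XI1} are orbits of $b_1$. For $t\ge3$ we have $\kappa=\theta$ and $tr=t-\ell(a)$ with $0\le\ell\le\frac32$. This gives (a) with $\bar y(h(u))=-\ell(a)h(u)$.

\textit{Step 3 - Estimates:} Where the derivative of $\chi_1$ contributes, $\pi-\vartheta\le\pi d$. Hence, on the support of $b_1$,
\[
|D_xb_1|\le\frac C{t|x|}\Big(|\partial_\vartheta G|+\frac{|G|}{\sin\vartheta}\Big)\le\frac C{t|x|}\cdot\frac m{\kappa\,(\pi-\vartheta)} .
\]
We integrate the square of the last factor over the support of $G$ in the unit sphere. The result is at most $Cm^2$ if $\kappa\le\frac12$, and at most $Cm^2(1+|\log d|)$ otherwise. Since $|x|\le Ct$ on the support, $\int|D_xb_1|^2\dd x\le Ct^{-1}m^2d^{-1/2}$. Now \eqref{RATE} gives $\DD(b_1)\le C/N$.

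By the first inequality in \eqref{RATE}, $|b_1|\le C/t$ and $|\dot\xi_1||D_xb_1|\le C/t^2$ along the orbits. For a solution of \eqref{LIN}, the logarithmic derivative of $|\zeta|/t+|\dot\zeta|$ is thus bounded by $C/t$. Integration over $[\theta^4,3]$ bounds the propagator. The bound on $(D_u\xi_1)^{-1}$ follows from \eqref{XI1}, which is inverted by $a=\vartheta/\kappa$, $s=|x|/(tr)$.
\end{proof}

\subsection{Reflecting the beam}

A uniform field rotates velocities, but $-I$ is not a rotation. The missing reflection $S:=\diag(-1,1,1)$ will be imitated by cutting the beam into thin strips and reversing their order.

We use cylindrical coordinates $x_3+ix_1=\varrho\,\mathrm e^{i\psi}$ around the $x_2$-axis. Let $Q(a)$ be the rotation around this axis that increases $\psi$ by $a$, and let $Q_j:=Q(-2j\eta)$. For $k=1,2,3$ let $U_k$ be the set of all $u$ with
\begin{gather*}
k\theta<|u|<P+3-k,\qquad\vartheta(u)<\pi-(k+1)\theta,\\
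\dist\big(\psi(h(u)),\eta\ZZ\big)<\big(1-(k+1)g\big)\eta/2 .
\end{gather*}
In the chain $\Omega\supset U_1\supset U_2\supset U_3$ each set contains a $\theta^C$-neighborhood of the next. The last condition removes from $h(\Omega)$ a set of volume at most $Cg\theta^2$. As $\det Dh\ge\theta^2$,
\begin{equation}\label{LOSS}
\big|\{|u|\le P\}\setminus U_3\big|\le C\theta^{1/8}.
\end{equation}
For $w\in h(U_1)$ let $j=j(w)$ be the integer nearest to $\psi(w)/\eta$. The map $SQ_j$ replaces $\psi$ by $2j\eta-\psi$ and fixes $\varrho$ and $w_2$. Therefore
\begin{equation}\label{REFL}
|SQ_jw-w|\le\eta|w| .
\end{equation}
Let $\Pi$ be a smooth function that increases from $0$ to $1$ within $[1,1+g^2]$, with $|\dot\Pi|\le Cg^{-2}$, and put $\Lambda_j(t):=\int_0^tQ(-2j\eta\,\Pi(s))\dd s$. Only $|j\eta|\le4\theta$ occurs, so $|\Lambda_j(t)-tI|\le C\theta t$.

\begin{lem}\label{STRIP}
There is a tame field $b_2$, supported in $1\le t\le2$, with $\DD(b_2)\le C\theta^{1/2}N$, such that for $w\in h(U_1)$ and $|y|\le\theta^2g\eta$ the curve $y+\Lambda_{j(w)}(t)w$ is an orbit. In a neighborhood of this orbit $b_2$ does not depend on $x$.
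\end{lem}

\begin{proof}
For $1\le t\le1+g^2$ let $\Theta_t(a):=a+\arg\int_0^t\mathrm e^{-2ia\Pi(s)}\dd s$. This function is odd in $a$, satisfies $|\partial_a\Theta_t-1|\le Cg^2$, and
\[
\psi(\Lambda_j(t)w)=\Theta_t(j\eta)+\psi(w)-j\eta .
\]
Since $w_3\ge\theta/2$, the point $x=y+\Lambda_j(t)w$ satisfies
\begin{equation}\label{STAY}
|\Theta_t^{-1}(\psi(x))-j\eta|\le(1+Cg^2)\big((1-2g)\eta/2+C\theta g\eta\big)<(1-g)\eta/2 .
\end{equation}
Choose an odd tame function $\mathsf s$, supported in $[-6\theta,6\theta]$, with $|\mathsf s|\le C\theta$ and $|\partial_a\mathsf s|\le C/g$, such that $\mathsf s(a)=j\eta$ whenever $|a-j\eta|\le(1-g)\eta/2$ and $|j\eta|\le4\theta$. Let $\chi_1=1$ on $[\theta/4,2P+8]$, with support in $[\theta/8,2P+9]$ and $|\varrho\,\partial_\varrho\chi_1|\le C$. Let $\chi_2$ be a fixed cutoff that equals $1$ for $|x_2|\le2P+8$. We define
\begin{gather*}
\Psi:=2\dot\Pi(t)\,\chi_1(\varrho)\,\chi_2(x_2)\int_{-\pi}^\psi\mathsf s(\Theta_t^{-1}(a))\dd a,\\
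b_2:=\partial_\psi\Psi\,e_2-\varrho\,\partial_{x_2}\Psi\,e_\psi .
\end{gather*}
The integrand is odd, so $\Psi$ is supported in $|\psi|\le7\theta$. The field $b_2$ is divergence free. By \eqref{STAY} it equals $2j\eta\dot\Pi(t)e_2$ near the given curve, which is therefore an orbit. Finally, $|D_xb_2|\le Cg^{-3}/\varrho$, and thus $\DD(b_2)\le Cg^2g^{-6}\theta N=C\theta^{1/2}N$.
\end{proof}

\subsection{Turning the beam around}

The next lemma does not involve $\theta$. It is proved in the appendix.

\begin{lem}\label{ROT}
There are compact intervals $I_1,I_2\subset\,]0,1[$, a time $t_*$ with $\max I_1<t_*<\min I_2$, and paths $R_p\colon[0,1]\to SO(3)$, smooth in $t$ and in $p=(p_1,p_2)$ near $0\in(\RR^{3\times3})^2$, such that with $A_p(t):=\int_0^tR_p(s)\dd s$ the following holds.
\begin{itemize}
\item[\textnormal{(a)}] $A_0(t)=tI$ near $t=0$ and $A_0(t)=(1-t)S$ near $t=1$.
\item[\textnormal{(b)}] $R_p=R_0$ outside a fixed compact subset of the interior of $I_1\cup I_2$, and $\int_{I_i}(R_p-R_0)\dd t=p_i$.
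\item[\textnormal{(c)}] On $]0,1[$ the vector $A_0(t)e_3$ does not vanish, and the only zero of $\det A_0$ is a simple zero at $t_*$.
\end{itemize}
\end{lem}

Define $\bar b\in C_c^\infty(]0,1[;\RR^3)$ by $\dot R_0R_0^{-1}v=v\times\bar b(t)$. The orbits of this uniform field are $y+A_0(t)w$. Thus it brings every particle back to its starting point. We need it only near the beam.

\begin{lem}\label{LENS}
There is a tame field $b_3$ with $\DD(b_3)\le C/N$ that vanishes whenever $\bar b(t)=0$, and that equals $\bar b(t)$ if $|x|\le P+4$ and $\dist(x,\RR A_0(t)e_3)\le\theta^{1/2}$.
\end{lem}

\begin{proof}
Let $e:=A_0(t)e_3/|A_0(t)e_3|$ and $d:=\dist(x,\RR e)$. The linear potential
\[
\mathbf a:=\tfrac12\,\bar b\times x-\tfrac12\nabla\big((x\cdot e)\,x\cdot(\bar b\times e)\big)
\]
has curl $\bar b$ and vanishes on $\RR e$, so $|\mathbf a|\le Cd$. Put $b_3:=\curl\big(\chi_1(x)\,\chi_2(N^{-1}\log d)\,\mathbf a\big)$. Here $\chi_1$ is a fixed cutoff that equals $1$ for $|x|\le P+5$, while $\chi_2=1$ on $]-\infty,-\frac12]$ and $\chi_2=0$ on $[-\frac14,\infty[$. Then $b_3$ is supported in $d\le\theta^{1/4}$ and
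\[
|D_xb_3|\le C+\frac C{Nd}\,\mathbf 1_{\{d\ge\theta^{1/2}\}} .
\]
Hence $\DD(b_3)\le C\theta^{1/2}+C/N$.
\end{proof}

\subsection{The composite field}

\begin{prop}\label{OPT}
The exponents $n_1,n_2$ can be fixed in such a way that the following holds with $t_1:=\tau^2\theta^4/2$. There is a tame field $b$, supported in $2t_1\le t\le1-2t_1$, with $\DD(b)\le C/N$, whose orbits $\xi(t,u)$ with $\xi(0,u)=0$, $\dot\xi(0,u)=u\in U_2$ and whose propagators $L(t,s;u)$ have these properties:
\begin{itemize}
\item[\textnormal{(a)}] $\xi$ and $L$ are tame for $s,t\in[0,1]$ and $u\in U_2$.
\item[\textnormal{(b)}] $\xi(1,u)=0$, $\ |\dot\xi(1,u)+u|\le\theta\ $ and $\ |L_{xx}(1,0;u)-I|\le\theta$.
\item[\textnormal{(c)}] For $t\in[t_1,1-t_1]\setminus\{t_*\}$, $x\in\RR^3$ and $r>0$, the set
\[
\{(u,\dot\xi(t,u)):u\in U_3,\ |\xi(t,u)-x|\le r\}
\]
can be covered by at most $\theta^{-C}/|t-t_*|$ balls of radius $r$.
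\item[\textnormal{(d)}] There is a linear map $\mathcal C$ from $C_c^\infty(U_2;\RR^3)$ to the smooth divergence free fields supported in $I_2\times\{|x|\le C\}$ such that $\|\mathcal Cq\|_{C^k}\le C_k\theta^{-C_k}\|q\|_{C^{k+2}}$ and
\[
\int_0^1L_{xv}(1,t;u)\big(\dot\xi\times\mathcal Cq(t,\xi)\big)\dd t=q(u),\qquad u\in U_2 .
\]
\end{itemize}
\end{prop}

\begin{proof}
The field has the form
\[
b(t,x):=b_1^{(\tau^2)}(t,x)+b_2^{(\tau)}(t,x)+b_3(t,x)+b_4(t,x)-b_1^{(\tau^2)}(1-t,x),
\]
where $b_4$ is a small correction that acts during $I_1\cup I_2$. The four stages $b_1$, $b_2$, $b_3+b_4$ and the reversed $b_1$ act in disjoint time intervals, in this order. The orbits of the last stage are those of the first, run backwards. In Steps 1 to 4 the exponents in all bounds are independent of $n_2$.

\textit{Step 1 - The desired orbits:} For $u\in U_1$ and $j=j(h(u))$ put
\[
w(u):=Q_jh(u),\qquad u':=h^{-1}(Sw(u)),\qquad W_k:=w(U_k).
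\]
By \eqref{REFL}, $u'\in\Omega$ is well defined if $n_1\ge5$. The map $w$ sends different strips to different strips, so it is a diffeomorphism of $U_1$ onto $W_1$. It is tame, and so is its inverse. By Lemmas \ref{HORN} and \ref{STRIP}, the first two stages turn the line $(0,u)$ into the line $(y^+(w),w)$, where $w=w(u)$ and
\[
y^+(w):=\tau^2\bar y(h(u))+\tau\big(\Lambda_j(2)-2Q_j\big)h(u).
\]
With $y^-(w):=\tau^2\bar y(Sw)$, the last stage turns the motion $y^-(w)+(1-t)Sw$ into $(1-t)u'$. It remains to connect these two pieces.

We multiply $y^\pm$ by a cutoff that equals $1$ on $W_2$ and has compact support in $W_1$, and we keep the notation. Then $y^\pm/\tau$ are tame on $\RR^3$. For $w\in\RR^3$ let
\[
p(w):=\frac{\big(-y^+(w)\otimes w,\ y^-(w)\otimes w\big)}{|w|^2},\qquad\Xi(t,w):=y^+(w)+A_{p(w)}(t)\,w,
\]
with $p=0$ outside $W_1$. By Lemma \ref{ROT}\,(b),
\begin{equation}\label{THREE}
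\Xi(t,w)=A_0(t)w+\begin{cases}y^+(w)&\text{before }I_1,\\0&\text{between }I_1\text{ and }I_2,\\y^-(w)&\text{after }I_2.\end{cases}
\end{equation}
The function $(\Xi-A_0w)/\tau$ is tame and compactly supported. So $\Xi(t,\cdot)$ is a diffeomorphism of $\RR^3$ for $t\in I_1\cup I_2$, and it is bi-Lipschitz uniformly in $\theta$. For $w\in W_1$ we have $\vartheta(w)\le C\theta$, and hence $b_3=\bar b$ near $\Xi(t,w)$. Since $|\partial_t\Xi|=|w|$, the missing force
\[
F_0:=\partial_t^2\Xi-\partial_t\Xi\times\bar b
\]
is orthogonal to $\partial_t\Xi$. Moreover, $F_0/\tau$ is tame.

\textit{Step 2 - Realizing a force by a divergence free field:} Let $F(t,w)\perp\partial_t\Xi$ be smooth with compact support in the interior of $(I_1\cup I_2)\times W_1$. We construct a divergence free field $\mathcal SF$, linear in $F$ and vanishing if $|x|\ge C$ or $F(t,\cdot)=0$, such that
\begin{equation}\label{SOL}
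\partial_t\Xi\times\mathcal SF(t,\Xi)=F\ \text{ on }W_1,\qquad\|\mathcal SF\|_{C^k}\le C_k\theta^{-C_k}\|F\|_{C^{k+2}} .
\end{equation}
For $t\in I_1\cup I_2$ define two fields $\mathbf c$ and $\mathbf n$ on $\RR^3$ by
\[
\mathbf c(t,\Xi):=\frac{F\times\partial_t\Xi}{|w|^2},\qquad\mathbf n(t,\Xi):=R_{p(w)}(t)\Big(e_3+\chi(w)\frac{(w_1,w_2,0)}{w_3}\Big).
\]
Here $\chi=1$ on $\{|w|\ge\theta/2,\ \vartheta\le\frac18\}$, $\chi=0$ outside $\{|w|\ge\theta/4,\ \vartheta\le\frac14\}$ and $|D\chi|\le C/|w|$. Then $\partial_t\Xi\times\mathbf c=F$, and $\mathbf n$ is parallel to $\partial_t\Xi$ for $w\in W_1$. Furthermore,
\[
|\mathbf n|\le2,\qquad\mathbf n\cdot R_0(t)e_3\ge\tfrac12,\qquad|D_x\mathbf n|\le C/(\theta+|x|).
\]
For fixed $t$, the coordinate $x\cdot R_0(t)e_3$ increases at a rate of at least $\frac12$ along the integral curves of $\mathbf n$. So these curves cross any fixed slab in bounded time, and meanwhile $\int|D_x\mathbf n|\le CN$. By Gronwall's lemma the derivative of the flow of $\mathbf n$ is bounded by $\theta^{-C}$ there, and by Duhamel's formula the flow is tame on bounded sets.

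Let $a$ be the solution of the transport equation $\Div(a\mathbf n)=-\Div\mathbf c$ that vanishes upstream of $\supp\mathbf c$. On any fixed ball, $\|a\|_{C^k}\le C_k\theta^{-C_k}\|F\|_{C^{k+1}}$. The field $\tilde{\mathbf c}:=\mathbf c+a\mathbf n$ is divergence free and exerts the required force. We set
\[
\mathcal SF:=\curl\Big(\chi_1(x)\int_0^1s\,\tilde{\mathbf c}(t,sx)\times x\dd s\Big)
\]
with $\chi_1$ from the proof of Lemma \ref{LENS}. By Poincar\'e's formula this equals $\tilde{\mathbf c}$ for $|x|\le P+4$, and \eqref{SOL} follows.

\textit{Step 3 - The correction:} Put $b_4:=\mathcal SF_0$. Then $\|b_4\|_{C^1}\le\tau\theta^{-C}$, so $\DD(b)\le C/N$ if $n_2$ is large. For $u\in U_2$ we have $\xi(t,u)=\Xi(t,w(u))$ from the end of the second stage to the beginning of the last. By \eqref{THREE} and Lemma \ref{ROT}\,(a),
\[
\xi(1,u)=0,\qquad\dot\xi(1,u)=-u' .
\]

\textit{Step 4 - Proof of} (b): Suppose that a diffeomorphism $\Phi=(\Phi_1,\Phi_2)$ of the space of lines maps a graph $y=y_0(w)$ locally onto a graph $y=y_1(w)$. On the quotients by the tangent spaces of these graphs it induces the linear map
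\[
\partial^\perp\Phi:=\partial_y\Phi_1-Dy_1\,\partial_y\Phi_2 .
\]
These induced maps are multiplicative under composition. We compute them for the four stages, at the graphs formed by the orbits $\xi$. After the third stage we let $(y,w)$ stand for the motion $y+(1-t)w$.

The first stage yields a matrix $M(u)$, defined for $u\in\Omega$. Rescaling multiplies $\partial_y\Phi_2$ by $\tau^{-2}$ and $Dy_1$ by $\tau^2$, so $M$ is the same as for $b_1$. By Lemma \ref{HORN}, $M$ and $M^{-1}$ are tame, with exponents independent of $n_1$. The second stage yields $I$, since it commutes with small translations. The third stage differs near the orbits by $O(\tau\theta^{-C})$ in $C^1$ from the uniform field, whose map is $(y,w)\mapsto(y,Sw)$. As also $Dy^-=O(\tau\theta^{-C})$, it yields $I+O(\tau\theta^{-C})$. The last stage yields $M(u')^{-1}$. The first and the last graph are $y=0$, and therefore
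\[
L_{xx}(1,0;u)=M(u')^{-1}\big(I+O(\tau\theta^{-C})\big)M(u).
\]
By \eqref{REFL}, $|u'-u|+|M(u')^{-1}M(u)-I|\le\eta\theta^{-C}$ with $C$ independent of $n_1$. We fix $n_1$ such that this is at most $\theta^2$. Then we fix $n_2$ so large that (b) holds and all terms $O(\tau\theta^{-C})$, including those in Step 5, are small.

\textit{Step 5 - Proof of} (a) \textit{and} (c): The propagator is bounded by $\theta^{-C}$ in the first and the last stage by Lemma \ref{HORN}. It is bounded by $C$ in between, since $D_xb=0$ along the orbits in the second stage and $|b|+|D_xb|\le C$ along them in the third. This proves (a).

Cover $U_3$ by $\theta^{-C}$ balls of radius $\theta^{C'}$ contained in $U_2$, with $C'$ large. Suppose first that $t$ does not lie between $I_1$ and $I_2$. Then $|(D_u\xi)^{-1}|\le\theta^{-C}$. Indeed, before the second and after the third stage this follows from Lemma \ref{HORN}\,(b). From the beginning of the second stage to the beginning of the third,
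\[
\xi=\tau^2\bar y(h(u))+\tau\Lambda_j(t/\tau)h(u)
\]
is a small perturbation of $t\,h(u)$ as a function of $h(u)$. During the third stage $D_w\Xi=A_0+O(\tau\theta^{-C})$. By (a), $\xi(t,\cdot)$ is therefore bi-Lipschitz with constant $\theta^{-C}$ on each of the balls, and (c) follows.

Between $I_1$ and $I_2$ we have $\xi=A_0(t)w(u)$. As $|A_0|\le1$, the ellipsoid $\{w:|A_0(t)w-x|\le r\}$ is covered by $C/|\det A_0(t)|\le C/|t-t_*|$ balls of radius $r$. Since $u\mapsto w(u)$ is bi-Lipschitz with constant $\theta^{-C}$ on each ball of our cover, (c) follows again.

\textit{Step 6 - Proof of} (d): Given $q$, put
\[
\hat p(w(u)):=\Big(0,\ \frac{(M(u')q(u))\otimes w(u)}{|u|^2}\Big),\qquad\zeta(t,w):=\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}A_{p(w)+s\hat p(w)}(t)\,w .
\]
Then $\zeta=0$ before $I_2$, $\zeta=M(u')q(u)$ after $I_2$, and $\dot\zeta\cdot\dot\xi=0$. Differentiating the last identity gives $\dot\xi\cdot\ddot\zeta=\dot\xi\cdot(\dot\zeta\times b)$. Hence $F:=\mathbf 1_{I_2}\mathcal L\zeta$ is orthogonal to $\dot\xi$. It vanishes near the ends of $I_2$, where $D_xb=0$ along the orbits. We define $\mathcal Cq:=\mathcal SF$.

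Until the last stage begins, $\zeta$ solves $\mathcal L\zeta=\dot\xi\times\mathcal Cq(t,\xi)$ with zero initial data. It enters the last stage as the variation $(M(u')q(u),0)$ of a line. By Step 4, this produces the displacement $q(u)$ at time $1$. By Duhamel's formula, this is the identity in (d). The bound follows from \eqref{SOL}.
\end{proof}

\section{Time reversal of the plasma}

We now restore the electric field. The magnetic field is switched off before time $T$, and the final contraction is left to the free dynamics. The following lemma shows that this last phase tolerates small errors, as well as a small amount of charge at unknown positions.

\begin{lem}\label{STAB}
Assume \eqref{D} and let $0<\alpha_0\le1$. There are $\alpha,T_0>0$ with the following property. Let $T\ge T_0$, $0\le t_0\le T$, and let $B\in\VV$ vanish on $[T-t_0,T]$. Put
\[
(\tilde X,\tilde V)(s,z):=(X_B,-V_B)(T-s,z),\qquad\hat v:=\tilde V-V_0,\qquad\hat y:=\tilde X-X_0-s\hat v .
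\]
If $|\hat v(t_0)|+|\hat y(t_0)|\le T^{-\alpha_0}$ outside a set of $\mu$-measure at most $T^{-\alpha_0}$, then $\|f_B(T)-\fo^-\|_2\le T^{-\alpha}$.
\end{lem}

\begin{proof}
Constants may depend on $\alpha_0$. Let $\nu:=\alpha_0/10$ and $\js:=1+s$. For $0\le s\le t_0$ put
\[
d:=\js^{4\nu}|\hat v|+\js^{-\nu}|\hat y|,\qquad G_s:=\{z:d(s,z)<1\},\qquad\ell:=\js^{1-4\nu}.
\]
Then $|\tilde X-X_0|\le\ell d$. We have $\partial_s\hat v=F$ and $\partial_s\hat y=-sF$, where
\[
F(s,z):=\int\Big(\kk\big(\tilde X(s,z)-\tilde X(s,z')\big)-\kk\big(X_0(s,z)-X_0(s,z')\big)\Big)\dd\mu(z').
\]
Consequently
\begin{equation}\label{DD}
-\partial_sd\le\nu\js^{-1}d+2\js^{1-\nu}|F| .
\end{equation}
On $G_s$ we have $|\tilde V|\le P+1$ and $|\tilde X-s\tilde V|\le C\js^\nu$. Hence the images of $\mu|_{G_s}$ under $\tilde X$ and $X_0$ have densities at most $C\js^{3\nu-3}$. To estimate $\int_{G_s}|F|\dd\mu$ we distinguish two kinds of pairs $(z,z')$.

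\textit{Pairs with $z'\notin G_s$:} For $z\in G_s$ and $|x-\tilde X|\ge\ell$ we have $|x-X_0|\le2|x-\tilde X|$. Using the density bound at distances below $\ell$ and \eqref{E0} otherwise, we find
\[
\sup_x\int_{G_s}\big(|x-\tilde X|^{-2}+|x-X_0|^{-2}\big)\dd\mu\le C\js^{3\nu-3}\ell+C\js^{-2}\le C\js^{-2}.
\]
Integrating first in $z$, we see that these pairs contribute at most $C\js^{-2}\mu(G_s^c)$.

\textit{Pairs with $z'\in G_s$:} Let $k_r(a):=\min\{|a|^{-2},r|a|^{-3}\}$, which is increasing and subadditive in $r$. If $|a-a'|\le r$, then $|\kk(a)-\kk(a')|\le C(k_r(a)+k_r(a'))$. We use this with $r=\ell d(s,z)+\ell d(s,z')$. Let $\varrho$ be one of the two densities above and let $d\le1$. Splitting the integral at the radii $\ell d$ and $\js$ gives
\[
\|k_{\ell d}*\varrho\|_\infty\le C\js^{3\nu-3}\,\ell d\,\Big(1+\log\frac{\js}{\ell d}\Big)\le C\js^{-2}\phi(d),\qquad\phi(d):=d\log(\mathrm e/d).
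\]
By symmetry in $z$ and $z'$, these pairs contribute at most $C\js^{-2}\int_{G_s}\phi(d)\dd\mu$.

Let $\mathcal I(s)$ be the $\mu$-average of $\min\{1,d\}$. As $\phi$ is concave and $\phi(1)=1$, Jensen's inequality and \eqref{DD} yield
\[
-\partial_s\mathcal I\le\nu\js^{-1}\mathcal I+C\js^{-1-\nu}\phi(\mathcal I)
\]
almost everywhere. Thus $\tilde{\mathcal I}:=\js^\nu\mathcal I$ satisfies $-\partial_s\tilde{\mathcal I}\le C\js^{-1-\nu/2}\phi(\tilde{\mathcal I})$ as long as $\tilde{\mathcal I}\le1$. By assumption, $\tilde{\mathcal I}(t_0)\le CT^{-\alpha_0/2}$. The coefficient is integrable on $[0,\infty[$, so going backwards from $t_0$ the quantity $\log(\mathrm e/\tilde{\mathcal I})$ decreases at most by a constant factor. For large $T$ we conclude that $\mathcal I(0)\le CT^{-c}$. Finally, $\|f_B(T)\|_2=\|\fo\|_2$, and $\fo$ is bounded and Lipschitz. Therefore
\[
\|f_B(T)-\fo^-\|_2^2=2\int\Big(\fo(z)-\fo\big((\tilde X,\tilde V)(0,z)\big)\Big)\dd\mu\le C\,\mathcal I(0).\qedhere
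\]
\end{proof}

\begin{thm}\label{ECHO}
Assume \eqref{D}. There exist $C,\alpha,T_0>0$ such that for every $T\ge T_0$ there is a divergence free field $B\in C_c^\infty(]0,T[\times\RR^3;\RR^3)$ with
\[
\DD(B)\le\frac C{\log T}\qquad\text{and}\qquad\|f_B(T)-\fo^-\|_{L^2}\le T^{-\alpha}.
\]
It satisfies $\|B\|_\infty\le T^{-1/2}$ and $\|B\|_\VV\le T$. If $\beta>6$, then also $\|B\|_\WW\le T^{-\alpha}$.
\end{thm}

\begin{proof}
We apply Proposition \ref{OPT} with $\theta:=T^{-1/n_4}$ and put $\eps:=\theta^{n_3}$. First $n_3$ and then $n_4$ will be fixed sufficiently large. The exponents $C$ below depend on neither. We take $T$ so large that all factors $C\log^3T$ are at most $\theta^{-1/100}$.

\textit{Step 1 - Choice of the field:} For $q\in C_c^\infty(U_2;\RR^3)$ let
\[
B:=\big(b+T^{-1}\mathcal Cq\big)^{(T)} .
\]
The rescaled characteristics $\XX(t):=X_B(Tt)/T$ and $\UU(t):=V_B(Tt)$ satisfy
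\begin{equation}\label{RES}
\dot\XX=\UU,\qquad\dot\UU=\UU\times b(t,\XX)+T^{-1}\big(\UU\times\mathcal Cq(t,\XX)+\EE(t,\XX)\big),
\end{equation}
where $\EE(t,x):=\int\kk(x-\XX(t,z))\dd\mu$. Cutting off the singularity gives a smooth kernel $\kk_\eps$ with
\[
|\kk-\kk_\eps|\le|x|^{-2}\mathbf 1_{\{|x|\le\eps\}},\qquad|D^k\kk_\eps|\le C_k\eps^{-2-k}.
\]
Let $\EE_\eps$ be the corresponding field. With a tame cutoff $\chi\in C_c^\infty(U_2)$ that equals $1$ on $U_3$, we define
\[
\tilde q(u):=-\chi(u)\int_{t_1}^{1-t_1}L_{xv}(1,t;u)\,\EE_\eps(t,\xi(t,u))\dd t .
\]
Conservation of charge alone gives $|D_x^k\EE_\eps|\le C_k\eps^{-2-k}$. Hence, whatever $q$ is,
\begin{equation}\label{QB}
\|\tilde q\|_{C^k}\le C_k(\theta\eps)^{-C_k},\qquad k\ge0 .
\end{equation}
The smooth functions that satisfy \eqref{QB} and are supported in $\supp\chi$ form a convex compact subset of $C_b$, on which all $C^k$-topologies coincide. By Lemma \ref{KN}\,(a), $q\mapsto\tilde q$ is a continuous map of this set into itself. Schauder's theorem provides a fixed point $q=\tilde q$, which we use from now on.

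For large $n_4$ we have $\|T^{-1}\mathcal Cq\|_{C^2}\le\theta$. By scale invariance, $\DD(B)\le C/N=Cn_4/\log T$. As $B$ is supported in $|x|\le CT$, scaling and Poincar\'e's inequality give
\[
\|B\|_\infty\le\theta^{-C}T^{-1},\qquad\|B\|_\WW\le\theta^{-C}T^{3/\beta-1/2},\qquad\|B\|_{L^2}\le CT\,\DD(B)^{1/2}.
\]
For large $n_4$ and $T$ and small $\alpha$, this proves all stated bounds on $B$.

\textit{Step 2 - The particles that are kept:} Let $t_0:=t_1T$. The solution is uncontrolled up to time $t_0$. To each particle we attach
\[
u:=V_0(t_0,z),\qquad y:=X_0(t_0,z)-t_0u .
\]
By Lemma \ref{KN}\,(c), $|u|\le P$ and $|y|\le C\log T$. So the image of $\mu$ under $u$ has density at most $C\log^3T$. By \eqref{LOSS}, the set $G:=\{z:u\in U_3\}$ satisfies $\mu(G^c)\le\theta^{1/9}$. For $t_1\le t\le1-t_1$ let
\[
G_t:=\Big\{z\in G:\int_{t_1}^t|\EE-\EE_\eps|(s,\XX(s,z))\dd s\le\eps^{1/8}\Big\}.
\]
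For $z\in G_t$ the deviation $\Delta:=(\XX-\xi(\cdot,u),\UU-\dot\xi(\cdot,u))$ starts from $\Delta(t_1)=(y/T,0)$. As long as $|\Delta|\le1$, equation \eqref{RES} and Duhamel's formula give
\begin{equation}\label{DUH}
\begin{aligned}
T\Delta(t)={}&L(t,t_1)(y,0)\\
&+\int_{t_1}^tL(t,s)\Big(0,\ \UU\times\mathcal Cq(s,\XX)+\EE(s,\XX)+O\big(T\theta^{-C}|\Delta|^2\big)\Big)\dd s .
\end{aligned}
\end{equation}
Thus $|\Delta(t)|\le(\theta\eps)^{-C}T^{-1}+\theta^{-C}\sup_{s\le t}|\Delta(s)|^2$. If $n_4$ is large, a continuity argument shows that
\begin{equation}\label{TUBE}
|\Delta(s)|\le r_0:=(\theta\eps)^{-C}T^{-1},\qquad z\in G_t,\quad t_1\le s\le t .
\end{equation}

\textit{Step 3 - Few particles are discarded:} Let $m_t(x,r)$ be the $\mu$-measure of the set of $z\in G_t$ with $|\XX(t,z)-x|\le r$. If $r\ge r_0$, these particles satisfy $|\xi(t,u)-x|\le2r$. Proposition \ref{OPT}\,(c) and the bound on the density of $u$ give
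\[
m_t(x,r)\le\theta^{-C}r^3/|t-t_*| .
\]
If $r\le r_0$, the same statement confines $\UU$ to $\theta^{-C}/|t-t_*|$ balls of radius $3r_0$. The distribution of $(\XX,\UU)$ has density at most $T^3\|\fo\|_\infty$, so in this case
\[
m_t(x,r)\le\theta^{-C}(Tr_0)^3r^3/|t-t_*| .
\]
Since $m_t\le C$, both bounds remain true, up to a constant, when their right-hand sides are raised to the power $3/4$. This makes them integrable in time. Summing over dyadic radii $r\le\eps$, we obtain
\[
\sup_x\int_{G_t}\frac{\mathbf 1_{\{|\XX-x|\le\eps\}}}{|\XX-x|^2}\dd\mu\le\frac{\theta^{-C}}{|t-t_*|^{3/4}}\Big(\eps^{1/4}+(Tr_0)^{9/4}r_0^{1/4}\Big).
\]
By Fubini's theorem the same bound holds for $\int_{G_t}|\EE-\EE_\eps|(t,\XX)\dd\mu$, no matter where the discarded particles are. Now \eqref{STOP} yields
\begin{equation}\label{DEAD}
\mu(G\setminus G_{1-t_1})\le\theta^{-C}\eps^{1/8}+(\theta\eps)^{-C}T^{-1/4}.
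\end{equation}

\textit{Step 4 - Arrival:} Let $z\in G_{1-t_1}$. We apply the free motion $L(1,1-t_1)$ to \eqref{DUH} at $t=1-t_1$ and take the position component. Because $\xi(1,u)=0$, the left-hand side becomes $X_B(T-t_0)+t_0V_B(T-t_0)$. On the right-hand side we replace $\EE$ by $\EE_\eps$ and then, using \eqref{TUBE}, $(\XX,\UU)$ by $(\xi,\dot\xi)$. By Proposition \ref{OPT}\,(d) the integral becomes $q(u)-\tilde q(u)=0$. Hence
\[
X_B(T-t_0)+t_0V_B(T-t_0)=L_{xx}(1,0;u)\,y+O\big(\theta^{-C}\eps^{1/8}+(\theta\eps)^{-C}T^{-1}\big).
\]
We fix $n_3$ and then $n_4$ such that this error, the radius $r_0$ and the right-hand side of \eqref{DEAD} are at most $\theta$. In the notation of Lemma \ref{STAB}, Proposition \ref{OPT}\,(b) now gives
\[
|\hat y(t_0)|\le C\theta\log T,\qquad|\hat v(t_0)|\le2\theta
\]
outside a set of measure at most $\theta^{1/9}+\theta$. Since $B$ vanishes on $[T-t_0,T]$, Lemma \ref{STAB} applies with $\alpha_0=1/(10n_4)$. This completes the proof.
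\end{proof}

\section{The optimal control problem for large final times}

\begin{thm}\label{VAL}
Assume \eqref{D}, and let $J_*$ denote the minimal value of \eqref{OP}.
\begin{itemize}
\item[\textnormal{(a)}] For every target $f_d\in C^2_c(\RR^6)$ there are $c,T_0>0$ such that
\[
J_*\ge c\min\{1,\lambda/\log T\}\qquad\text{for all }T\ge T_0,\ K>0,\ \lambda\ge0 .
\]
\item[\textnormal{(b)}] Let $f_d=\fo^-$. There are $c,C>0$ such that for every $\lambda>0$, all $T\ge T_0(\lambda)$, all $K\ge T$ and every optimal field $\bar B$,
\[
\frac{c\,\lambda}{\log T}\le J_*\le\frac{C\,\lambda}{\log T}\qquad\text{and}\qquad\frac c{\log T}\le\DD(\bar B)\le\frac C{\log T}.
\]
\item[\textnormal{(c)}] In the situation of \textnormal{(b)}, optimal fields do not confine the plasma. For every $\eps>0$ there are $c>0$ and $\gamma\in\,]0,1[$ such that for all large $T$,
\[
\int_{|x|\le cT^\gamma}\rho_{\bar B}(T^\gamma,x)\dd x\le\eps .
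\]
\end{itemize}
\end{thm}

\begin{proof}
\textit{Item} (a): We apply Theorem \ref{ESC} with an $\eps$ such that $\eps\|f_d\|_\infty\le\frac14\|\fo\|_2^2$. For large $T$ the target is supported in $|x|\le cT$. If $\DD(B)\le c/\log T$, then
\begin{equation}\label{MISS}
\tfrac12\|f_B(T)-f_d\|_2^2\ge\tfrac12\|\fo\|_2^2-\eps\|f_d\|_\infty\ge\tfrac14\|\fo\|_2^2 .
\end{equation}
Otherwise the penalty is at least $c\lambda/(2\log T)$.

\textit{Item} (b): The field of Theorem \ref{ECHO} lies in $\BB$, so $J_*\le T^{-2\alpha}+C\lambda/\log T$. For $T\ge T_0(\lambda)$ this gives both upper bounds. It also shows that \eqref{MISS} fails for $\bar B$. Hence $\DD(\bar B)\ge c/\log T$, which gives both lower bounds.

\textit{Item} (c): Let $c$ be the constant that Theorem \ref{ESC} assigns to $\eps$. If $\gamma$ is small, then $\DD(\bar B)\le C/\log T\le c/\log(T^\gamma)$. We apply that theorem on $[0,T^\gamma]$.
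\end{proof}

Two restrictions besides \eqref{D} should be kept in mind. First, the upper bound is proved only for the target $\fo^-$. We do not know exactly which targets can be approached at vanishing cost. Second, the radius $K$ has to grow with $T$ in our construction. For $\beta>6$ this is caused only by the term $\|B\|_{L^2}$ in the norm of $\VV$, since $\|B\|_\WW$ and $\DD(B)$ both tend to zero. Whether the optimal value can tend to zero for a fixed $K$ remains open.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{ROT}]
Let $O_1,\dots,O_{24}$ be the rotations of the cube. Their sum is zero. They span $\RR^{3\times3}$, because the four diagonal ones span the diagonal matrices and the cyclic permutation matrices belong to the group. Hence there are linear forms $a_k$ with
\[
\sum_ka_k(p)\,O_k=p,\qquad\sum_ka_k(p)=0,\qquad p\in\RR^{3\times3}.
\]
By a \emph{block} we mean a time interval of length one during which a path takes each value $O_k$ for the time $1/24$. Let $D_1:=\diag(-1,-1,1)$ and $D_2:=\diag(-1,1,-1)$. We consider the following piecewise constant path $R$ on $[0,14]$ and its primitive $A$.
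\[
\begin{array}{c|c|c}
\text{time interval}&R&A\text{ at the right end}\\\hline
{[0,3]}&I&3I\\
{[3,4]}&\text{block}&3I\\
{[4,6]}&D_1&\diag(1,1,5)\\
{[6,9]}&D_2&\diag(-2,4,2)\\
{[9,10]}&D_1&3S\\
{[10,11]}&\text{block}&3S\\
{[11,14]}&-S&0
\end{array}
\]
During the blocks $A$ stays within distance one of $3I$ or $3S$ in the operator norm. So on $]0,14[$ we have $Ae_3\neq0$, and the only zero of $\det A$ is a simple zero at $t=7$.

Replace each jump of $R$ by a smooth transition in $SO(3)$ of duration $\delta$. This changes $A$ by $O(\delta)$. Let $A_\delta=O(\delta)$ be the new final value. Now lengthen the $k$-th constant piece of the first block by $a_k(p_1)$ and that of the second block by $a_k(p_2-A_\delta)$, shifting the transitions rigidly. The total length of each block is unchanged. The resulting path $R_p$ is smooth in $(t,p)$, and its primitive ends at $p_1+p_2$.

This gives (a) and (b), with slightly enlarged blocks as $I_1$ and $I_2$. For $p=0$ the primitive is unchanged on $[0,2]\cup[12,14]$, is changed by a constant $O(\delta)$ near $t=7$, and is changed by $O(\delta)$ elsewhere. Thus (c) holds for small $\delta$. Finally we rescale the time interval to $[0,1]$, and $p$ accordingly.
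\end{proof}

\end{document}
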